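# The iteration cost of configuration-only tubes for mechanical systems with convex dynamics

Claude

*Autonomous unpublished manuscript*

**Abstract—** Lishkova and Cannon shrink the programs of a tube-based successive convex method by building the tube for the configurations of a variational integrator alone. We determine what this costs in iterations when a fixed time interval is divided into $N$ steps. If the force components are convex and their sum is strongly convex, changing the first input by a fixed amount takes at least $(1+\sqrt2)^{N/2}$ programs, up to a polynomial factor, whatever the shape of the cross-sections. When each component is strongly convex, we find the best base $\rho_m$ attainable by tubes certified from $m$ previous cross-sections, over windows that are short on the time scale of the system. If also the cost is convex in the inputs, the state constraints are inactive and the target is out of reach, we obtain an exact law: up to $O(m\log N/N)$, $n$ iterations achieve the cost of optimizing only the last $\log n/\log\rho_m$ inputs. We also give a smaller program whose convergence rate, for convex cost and inactive state constraints, is independent of $N$.

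## I. INTRODUCTION

An optimization-based controller must deliver a good trajectory in limited time. Tube-based successive convexification suits this task because every iterate is feasible. For convex dynamics, the model and its linearization bound the motion from opposite sides, so the inputs and the tube can be optimized in one convex program [1], [2], [3]. The total effort depends on the size of this program and on how often it must be solved.

Program size has received much attention, most recently in [4], [5], and iteration counts are compared numerically in [5]. The convergence theorems of [1], [3] give no rate. For general successive convex methods, local linear rates [6] and tight sublinear bounds [7], [8] are known, but these do not describe how the tube affects the dependence on the horizon. An exponential lower bound for descent paths appears in [9], for a specially designed nonconvex function. We know of no earlier lower bound in terms of the horizon for tube iterations.

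Section IV of [1] halves the dimension of the cross-sections by using the two-step form of a variational integrator [10], which contains no velocities. The resulting program is called VcMPC. Interval evaluation of a two-step recurrence is known to inflate widths exponentially, an instance of the wrapping effect [11], [12]. That alone does not give an iteration count, because the tube is re-optimized at each iteration and collapses to a trajectory in the limit.

In this paper we show how far this reduction can be taken. Section III proves that, when the sum of the force components is strongly convex, VcMPC leaves the early inputs almost unchanged for exponentially many iterations. When every component is strongly convex, the bound extends to any certificate based on a short window of $m$ cross-sections, with an explicit base $\rho_m$.

Section IV shows that $\rho_m$ is attained. For convex cost, inactive state constraints and an unreachable target, it determines the cost after any number of iterations up to $O(m\log N/N)$. Under the first two of these conditions, exchanging an upper and a lower bound in the tube recursion makes the rate mesh independent. Section V gives an example satisfying all the assumptions.

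## II. PROBLEM FORMULATION

Consider $\ddot q=F(q)+u$ on $[0,T]$, with $q\in\mathbb R^d$ and a given initial state. In [1], $F=-M^{-1}\nabla V$. For $N\ge3$ and $h=T/N$, the midpoint variational model is

$$q_{k+1}=q_k+hv_k+\tfrac{h^2}{2}a_k,\qquad v_{k+1}=v_k+ha_k,\qquad a_k=F(\eta_k)+u_k,\tag{1}$$

where $\eta_k=(q_k+q_{k+1})/2$. Eliminating the velocity gives

$$q_{k+1}-2q_k+q_{k-1}=\tfrac{h^2}{2}(a_{k-1}+a_k),\tag{2}$$

$$q_k=q_0+khv_0+h^2\sum_{j<k}(k-j-\tfrac12)a_j.\tag{3}$$

The target is the origin. With $x_N=(q_N,v_N)$, we minimize

$$J(u)=h\sum_{k<N}\big(\|q_k\|_Q^2+\|u_k\|_R^2\big)+\|x_N\|_P^2\tag{4}$$

subject to $u_k\in\mathcal U$, $q_k\in\mathcal Q$ and $x_N\in\mathcal X_f\subseteq\mathcal Q\times\mathbb R^d$. These sets are compact polytopes, $Q,R\succ0$ and $P\succeq0$.

We write $|\cdot|$ for the maximum norm, $\mathbb B$ for its unit ball, and $\|u\|^2=h\sum_k|u_k|^2$. Vector inequalities are componentwise. Positive constants $c,C$ may change between occurrences. They depend on the problem data and the constants in the assumptions, but not on $N,m,k,n$ or the seed.

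*Assumption 1:* The components of $F:\mathbb R^d\to\mathbb R^d$ are convex, with bounded Lipschitz gradients. With $L_i=\sum_j\sup|\partial_jF_i|$ and $L=\sum_iL_i>0$, we have $h^2L\le1$.

This assumption is in force throughout. By contraction, (1) is uniquely solvable, and (2) is uniquely solvable in either time direction.

*Lemma 1:* Let tildes denote differences between two solutions of (1) with the same initial state.

(a) $|\tilde q_k|+|\tilde v_k|\le Ch\sum_{j<k}|\tilde u_j|$. For inputs in $\mathcal U^N$, also $|\tilde J|\le Ch\sum_j|\tilde u_j|$.

(b) $|\tilde u_k|\le CN^4\max_{j\le k}|\tilde\eta_j|$, with $C$ independent of the initial state.

*Proof.* By (3),
$$|\tilde q_k|\le Th\sum_{j<k}|\tilde u_j|+\tfrac14|\tilde q_k|+hTL\sum_{j<k}|\tilde q_j|.$$
The discrete Gronwall inequality and (1) give the state estimate. The same argument bounds the trajectories for $u\in\mathcal U^N$ uniformly, which gives the cost estimate.

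For (b), let $\Delta$ be the maximum. We have $\tilde q_{j+1}=2\tilde\eta_j-\tilde q_j$ and $\tilde v_{j+1}=2(\tilde q_{j+1}-\tilde q_j)/h-\tilde v_j$. Thus $|\tilde q_j|\le2N\Delta$ and $|\tilde v_j|\le8N^2\Delta/h$ for $j\le k+1$. Finally, $|\tilde u_k|\le|\tilde v_{k+1}-\tilde v_k|/h+L\Delta$. □

An iteration passes from a feasible *seed* $u^0$ to a new input $u\in\mathcal U^N$. Let $F_k^0\le F$ be the linearization of $F$ at the seed midpoint $\eta_k^0$. The linearization error along the new trajectory is

$$e_k=F(\eta_k)-F_k^0(\eta_k)\ge0.\tag{5}$$

A *tube* for $u$ consists of compact sets $X_0,\dots,X_{N-1}\subseteq\mathcal Q$ and $Z\subseteq\mathcal X_f$ with $q_k\in X_k$ and $x_N\in Z$. This containment underlies the guarantees of [1], and we make it part of the definition. The worst-case cost $\hat J\ge J(u)$ is obtained by maximizing each state term of (4) over its cross-section.

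Define
$$G_k(x,y,z)=-z+2y-x+\tfrac{h^2}{2}\Big[F\big(\tfrac{x+y}2\big)+F\big(\tfrac{y+z}2\big)+u_{k-1}+u_k\Big],$$
and define $G_k^0$ by replacing the two forces with $F^0_{k-1}$ and $F^0_k$. The VcMPC constraint [1, (21h)], read according to its quantifiers, requires for $1\le k\le N-2$ points $z^\pm\in X_{k+1}$ such that

$$G_k(x,y,z^-)\le0\le G_k^0(x,y,z^+)\qquad\text{for all }x\in X_{k-1},\ y\in X_k.\tag{6}$$

A *tube iteration* is any sequence $u^0,u^1,\dots$ in which $u^0$ is feasible and each $u^{i+1}$ has a tube formed with seed $u^i$. Our lower bounds do not require the steps to be optimal.

## III. LOWER BOUNDS

### A. The variational formulation

*Theorem 1:* Suppose $\sum_iF_i$ is strongly convex on $\mathcal Q$. Every tube iteration whose tubes satisfy (6) obeys

$$|u_k^n-u_k^0|\le C\,nN^5(1+\sqrt2)^{-(N-k)/2}\qquad(0\le k<N,\ n\ge1).\tag{7}$$

*Proof.* Consider one step. Let $w_{k,i}$ be the width of $X_k$ in coordinate $i$, and let $W_k=\sum_iw_{k,i}$. Every point of $X_k$ is within $W_k$ of $q_k$.

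In component $i$ of the first inequality of (6), choose $y_i$ largest and $x_i$ smallest. Make the opposite choices in the second. Subtracting, and comparing each force with its value at $\eta_{k-1}$ or $\eta_k$, gives
$$w_{k+1,i}\ge z_i^--z_i^+\ge2w_{k,i}+w_{k-1,i}+\tfrac{h^2}2\big[(e_{k-1}+e_k)_i-L_i(W_{k-1}+2W_k+W_{k+1})\big].$$
Summing over $i$, with $\epsilon=h^2L/2\le1/2$, yields
$$(1+\epsilon)W_{k+1}\ge(1-\epsilon)(2W_k+W_{k-1})+\tfrac{h^2}2\mathbf 1^T(e_{k-1}+e_k).$$
Put $\rho=1+\sqrt2$, $\theta=(1-\epsilon)/(1+\epsilon)$ and $E_k=W_k+W_{k-1}/\rho$. Since $\rho=2+1/\rho$,
$$E_{k+1}\ge\theta\rho E_k+\tfrac{h^2}3\mathbf 1^T(e_{k-1}+e_k).$$
Now $\theta^N\ge\exp(-3\epsilon N)\ge c$, and $E_{N-1}\le C$ because $\mathcal Q$ is bounded. Hence $\mathbf 1^Te_k\le CN^2\rho^{k-N}$ for $k\le N-2$.

Strong convexity gives $|\eta_k-\eta^0_k|\le CN\rho^{(k-N)/2}$. Apply Lemma 1(b) and add over the $n$ steps. For $k=N-1$, (7) holds because $\mathcal U$ is bounded. □

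*Corollary 1:* In the setting of Theorem 1, run the scheme in receding horizon on the model (1), with shifted seeds as in [1] and at most $n$ iterations per sampling instant. The input applied at time $k<N$ differs from entry $k$ of the initial seed by at most three times the bound in (7).

*Proof.* The constant in (7) is independent of the initial state. At instant $i\le k$, this input occupies position $k-i$. Add the bounds, using $\sum_{i\ge0}(1+\sqrt2)^{-i/2}<3$. □

Thus, if $\log n=o(N)$, the controller asymptotically replays its initial seed on every interval $[0,T']$ with $T'<T$, however poor that seed is.

*Remark 1:* Feedback of moderate gain does not help. If $u_{k-1}+u_k$ in (6) is replaced by an affine function of $(x,y,z)$ with gain $O(1/h)$, the proof holds for small $h$ with $\epsilon=O(h)$. We still have $\theta^N\ge c$.

### B. Tubes with longer memory

One might try to avoid Theorem 1 by rewriting the constraints or using more past cross-sections. The next definition covers both, as long as past cross-sections are used only as sets.

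Fix the seed and $u$. A *motion* is a sequence $p_i,\dots,p_j$ satisfying (2) at its interior indices, for some accelerations with
$$F_k^0\big(\tfrac{p_k+p_{k+1}}2\big)\le a_k-u_k\le F\big(\tfrac{p_k+p_{k+1}}2\big)\qquad(i\le k<j).$$
It is *initial* if $i=0$ and it satisfies (3) with these accelerations.

*Definition 1:* A tube has *memory $m$* if, for each $k\le N-1$:

- (M1) every initial motion $p_0,\dots,p_k$ has $p_k\in X_k$;
- (M2) if $k\ge m$, every motion $p_{k-m},\dots,p_k$ whose first $m$ points lie in their cross-sections has $p_k\in X_k$.

This is the $k$-induction principle of verification [13], applied to the two-sided force bounds.

*Remark 2:* For $d=1$, VcMPC tubes have memory 2. Along a motion $G_k^0\le0\le G_k$, and both functions decrease strictly in $z$. So (6) gives $z^+\le p_{k+1}\le z^-$, and $X_{k+1}$ is an interval. The initial constraint [1, (21g)] treats $p_1$ in the same way.

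*Assumption 2:* Each $F_i$ is strongly convex on $\mathcal Q$, $2\le m\le N$, and $16m^2h^2L\le1$.

Let $\rho_m>1$ be the root of

$$(m-1)\rho^m=m\rho^{m-1}+1.\tag{8}$$

Equivalently, $s_m=1-1/\rho_m$ is the zero of $\chi(s)=ms-1-(1-s)^m$. On $[0,1]$ we have $\chi'\ge m$, and $\chi(\frac1m)<0<\chi(\frac3{2m})$. Therefore $(1-s_m)^m\ge(1-\frac3{2m})^m\ge\frac1{16}$, and

$$\tfrac{17}{16}\le ms_m\le\tfrac32,\qquad\rho_m^m\le16,\qquad\log\rho_m\ge1/m.\tag{9}$$

We have $\rho_2=1+\sqrt2$ and $\rho_3\approx1.678$. As $m\to\infty$, $m\log\rho_m$ tends to the root $1.278\ldots$ of $t=1+\exp(-t)$.

*Lemma 2:* Under Assumption 2, let a tube have memory $m$. Let $k\le N-2$ and $e=\min_i(e_k)_i$. Then $X_{N-1}$ contains a cube of radius $ch^2e\rho_m^{N-k}$ whose centre is within $Che$ of $q_{N-1}$.

The proof is given in the Appendix.

*Theorem 2:* Under Assumption 2, consider a tube iteration whose tubes have memory $m$. Let $0\le k<N$ and $n\ge1$.

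(a) $|u_k^n-u_k^0|\le C\,nN^5\rho_m^{-(N-k)/2}$.

(b) If every step also satisfies $\hat J\le J(u^i)$ and $|q^{i+1}_{N-1}|\ge\delta$ for a fixed $\delta>0$, then
$$|u_k^n-u_k^0|^2\le C\,nN^{11}\rho_m^{-(N-k)}.$$

*Proof.* (a) The cube in Lemma 2 lies in $\mathcal Q$, and strong convexity gives $e\ge c|\eta_k^{i+1}-\eta_k^i|^2$. Conclude as in Theorem 1.

(b) Fix a large constant $C_0$. If $\rho_m^{N-k}\le C_0N$, boundedness of $\mathcal U$ suffices. Otherwise, for each $j\le k$, the displacement of the centre in Lemma 2 is at most half the radius. Thus $X_{N-1}$ contains a cube centred at $q=q_{N-1}^{i+1}$, of radius
$$r\ge ch^2\rho_m^{N-j}|\eta_j^{i+1}-\eta_j^i|^2.$$
In particular it contains $(1+r/|q|)q$, so
$$J(u^i)-J(u^{i+1})\ge\hat J-J(u^{i+1})\ge2hr\|q\|_Q^2/|q|\ge ch^3\rho_m^{N-j}|\eta_j^{i+1}-\eta_j^i|^2.$$
The left sides sum to at most $J(u^0)\le C$. By Cauchy–Schwarz, $|\eta_j^n-\eta_j^0|^2\le CnN^3\rho_m^{j-N}$. Apply Lemma 1(b). □

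By (9), changing the first input by a fixed amount in polynomially many iterations requires memory $m=\Omega(N/\log N)$ for these forces.

## IV. PROPOSED REFORMULATION

### A. RHOCP formulation

By (2), the difference between the increment $q_k-q_{k-1}$ and any earlier increment is a weighted sum of accelerations. Averaging over the preceding $m-1$ increments gives, for every motion,

$$q_k=\frac{m\,q_{k-1}-q_{k-m}}{m-1}+h^2\sum_{t=1}^m\gamma_ta_{k-t}.\tag{10}$$

Here $\gamma_1=\frac12$ and $\gamma_t=\frac{2(m-t)+1}{2(m-1)}$ for $t\ge2$, so $\sum_t\gamma_t=m/2$. The characteristic polynomial of (10) is a multiple of $(z-1)^2$ with Cauchy radius $\rho_m$. Lowering this radius by a multiplier is a known device for locating zeros [14].

For $2\le m\le N$ or $m=\infty$, we define a receding horizon optimal control problem (RHOCP).

**RHOCP($m$):** Minimize $\hat J$ over $u\in\mathcal U^N$, vectors $\underline a_k,\bar a_k$, and nonempty boxes $X_k=[\underline q_k,\bar q_k]\subseteq\mathcal Q$ and $Z=X_N\times[\underline v,\bar v]\subseteq\mathcal X_f$, subject to

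$$\underline a_k\le F_k^0(\eta)+u_k,\quad F(\eta)+u_k\le\bar a_k\quad\text{at each vertex }\eta\text{ of }\tfrac12(X_k+X_{k+1}),\tag{11a}$$

$$\bar q_k=\begin{cases}q_0+khv_0+h^2\sum_{j<k}(k-j-\frac12)\bar a_j,&k<m,\\[2pt] \dfrac{m\,\bar q_{k-1}-\underline q_{k-m}}{m-1}+h^2\sum_t\gamma_t\bar a_{k-t},&k\ge m,\end{cases}\tag{11b}$$

$$\bar v=\begin{cases}(\bar q_N-\underline q_{N-1})/h+\frac h2\bar a_{N-1},&m<\infty,\\ v_0+h\sum_k\bar a_k,&m=\infty.\end{cases}\tag{11c}$$

Equations (11b) and (11c) are also imposed with upper and lower bars exchanged.

The program is convex. The seed with one-point boxes is feasible, so the optimal value satisfies $\hat J^*\le J(u^0)$.

*Lemma 3:* Every feasible point of RHOCP($m$) gives a tube for $u$. If $m$ is finite, this tube has memory $m$.

*Proof.* Let $1\le k\le N$. Take an initial motion ending at $k$ if $k<m$, and a motion $p_{k-m},\dots,p_k$ otherwise. Suppose its points before $k$ lie in their boxes. By convexity (11a) holds on the whole midpoint box, so all its accelerations except possibly the last lie within their bounds.

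For some diagonal $\Theta$ with entries in $[0,1]$, the last acceleration is the value at $z=p_k$ of
$$u_{k-1}+\big[\Theta F+(I-\Theta)F^0_{k-1}\big]\big(\tfrac{p_{k-1}+z}2\big).$$
Substitution in (3) or (10) shows that $p_k$ is the fixed point of a contraction on $\mathbb R^d$, with constant $h^2L/4$. By (11a) and (11b), this map sends $X_k$ into itself. Hence $p_k\in X_k$.

This proves (M2) and, by induction, (M1) up to $k=N$. The true trajectory is an initial motion. Finally $v_N=(q_N-q_{N-1})/h+\frac h2a_{N-1}=v_0+h\sum_ka_k$, so $x_N\in Z$. □

*Lemma 4:* Let $u_k=u_k^0$ for $k<N-K$, and put $\bar e=\max_k|e_k|$. For finite $m$, suppose $16m^2h^2L\le1$ and set $\Lambda=N\rho_m^K$. For $m=\infty$, set $\Lambda=1$. Then (11) has a solution whose boxes lie within $C\Lambda\bar e$ of the trajectory of $u$.

*Proof.* Take acceleration bounds $a_k\pm\alpha_k\mathbf 1$ with $\alpha_k\ge0$. Then (11b) gives $X_k=q_k+r_k\mathbb B$, with $r_k$ nondecreasing. Constraint (11a) holds if $\alpha_k=|e_k|+Lr_{k+1}$. This determines $\alpha_k\ge0$ recursively, because its coefficient in $Lr_{k+1}$ is $h^2L/2\le\frac12$.

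For $k<m$ we have $r_k\le\frac12T^2\bar e+\frac12r_k+hTL\sum_{j<k}r_j$. Gronwall's inequality gives $r_k\le C\bar e$. With (11c), this settles $m=\infty$.

For finite $m$, note that $r_k=0$ for $k\le N-K$. Put $k_0=\max(m-1,N-K)$, $\hat r_k=r_k+\bar e/L$ and $\beta=mh^2L/2$. Then $\hat r_k\le C\bar e$ for $k\le k_0$. For $k>k_0$, the bound $\alpha_{k-t}\le L\hat r_k$ gives
$$(1-\beta)\hat r_k\le\frac{m\,\hat r_{k-1}+\hat r_{k-m}}{m-1}.$$
By (8) and induction, $\hat r_k\le C\bar e(1-\beta)^{-k}\rho_m^{k-k_0+m}$ for $k>k_0-m$. Since $\beta\le\frac1{64}$, $\beta N\le T\sqrt L/8$ and $\rho_m^m\le16$, we obtain $r_N\le C\bar e\rho_m^K$. Equation (11c) costs a further factor $CN$. □

### B. Convergence guarantees

*Assumption 3:* $J$ is convex on $\mathcal U^N$. There is $\delta>0$, independent of $N$, such that every $u\in\mathcal U^N$ gives $q_k+\delta\mathbb B\subseteq\mathcal Q$ for all $k$ and $x_N+\delta\mathbb B\subseteq\mathcal X_f$.

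Let $w\in\mathcal U^N$ agree with the seed before index $N-K$, and take $u=u^0+t(w-u^0)$ with $0\le t\le1$. Lemma 1(a) gives $\bar e\le Ct^2\|w-u^0\|^2$. The tube of Lemma 4 is feasible once its radii are at most $\delta$. It adds at most $C$ times its largest radius to the cost. Under Assumption 3 there is therefore a constant $C_1$ such that

$$\hat J^*\le J(u^0)-t\big(J(u^0)-J(w)\big)+C_1\Lambda t^2\|w-u^0\|^2\tag{12}$$

whenever the last term is at most 1. Suppose $g=J(u^0)-J(w)\ge0$. Both $g$ and $\|w-u^0\|$ are bounded, so choosing $t=g/(C\Lambda)$ with $C$ large gives

$$\hat J^*\le J(u^0)-cg^2/\Lambda.\tag{13}$$

*Remark 3:* The same tubes allow steps of length $t=c\Lambda^{-1/2}$ along the entire segment from $u^0$ to $w$. So $C\sqrt N\rho_m^{K/2}$ feasible steps move the last $K$ inputs to any admissible values. Hence the base in Theorem 2(a) is optimal.

Let $V_K(u)$ be the minimum of $J$ over inputs in $\mathcal U^N$ that agree with $u$ before index $N-K$. Thus $V_0(u)=J(u)$, and under Assumption 3 $V_N(u)$ is the optimal cost $J^*$.

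*Theorem 3:* Let Assumptions 2 and 3 hold, and suppose $|q_{N-1}|\ge\delta$ for all $u\in\mathcal U^N$. For $n\ge1$ put
$$K=\min\big\{N,\lfloor\log n/\log\rho_m\rfloor\big\}.$$
Every tube iteration of memory $m$ with $\hat J\le J(u^i)$ at each step satisfies

$$J(u^n)\ge V_K(u^0)-C\,\frac{m\log N}N.\tag{14}$$

If each step solves RHOCP($m$), then

$$\big|J(u^n)-V_K(u^0)\big|\le C\,\frac{m\log N}N.\tag{15}$$

*Proof.* Put $b=\lceil13\log N/\log\rho_m\rceil\le Cm\log N$ and $K^-=\max(0,K-b)$. If $0\le k<N-K-b$, then $\rho_m^{N-k}\ge nN^{13}$. For such $k$, Theorem 2(b) gives $|u_k^i-u_k^0|\le C/N$ for all $i\le n$.

We claim that, for $i\le n$ and $K'\in\{K^-,K\}$,

$$|V_{K'}(u^i)-V_K(u^0)|\le Cb/N.\tag{16}$$

Take a minimizer of either problem and overwrite the entries prescribed by the other. At most $2b$ entries change by a bounded amount, and all others by at most $C/N$. Lemma 1(a) proves (16). Since $J(u^n)\ge V_K(u^n)$, (14) follows.

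Now let each step solve RHOCP($m$). By Lemma 3 the preceding argument applies. Put $g_i=J(u^i)-V_{K^-}(u^i)$. If $K^-=0$, then $g_i=0$. Otherwise, summing (13) gives
$$\sum_{i<n}g_i^2\le CN\rho_m^{K^-}\le CnN^{-12}.$$
In either case some $i<n$ has $g_i\le C/N$. By (16),
$$J(u^n)\le J(u^i)\le V_{K^-}(u^i)+C/N\le V_K(u^0)+Cb/N.\qquad\square$$

Thus the iteration solves the problem backwards in time, and each further input multiplies the work by about $\rho_m$.

*Theorem 4:* Under Assumption 3, the iterates of RHOCP($\infty$) satisfy $J(u^n)-J^*\le C/n$. If $J$ is strongly convex in $\|\cdot\|$, uniformly in $N$, then
$$J(u^n)-J^*\le(1-c)^n\big(J(u^0)-J^*\big).$$

*Proof.* Let $w$ be optimal and put $g_i=J(u^i)-J^*$. Here $\Lambda=1$, so (13) gives $g_{i+1}\le g_i-cg_i^2$, and hence $g_n\le C/n$. Under strong convexity, $\|w-u^i\|^2\le Cg_i$. A sufficiently small fixed $t$ in (12) then gives $g_{i+1}\le(1-t/2)g_i$. □

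*Remark 4:* The upper bounds in RHOCP(2) and RHOCP($\infty$) obey, respectively,
$$\bar q_{k+1}=2\bar q_k-\underline q_{k-1}+\tfrac{h^2}2(\bar a_{k-1}+\bar a_k),\qquad\bar q_{k+1}=2\bar q_k-\bar q_{k-1}+\tfrac{h^2}2(\bar a_{k-1}+\bar a_k).$$
Their terminal velocity bounds differ by the same exchange. The two programs therefore have equal size and sparsity, with $4d$ tube variables and $d\,2^{d+1}$ force inequalities per stage. VcMPC has about $6d$ tube variables and $d\,2^{3d+1}$ model constraints per stage [1, Table I].

The second recursion is the classical comparison by upper and lower solutions [15]. It can also be viewed as a phase-space box tube, as in [2], [3], with the velocities eliminated. It escapes Theorem 2 because it need not satisfy (M2): differences of successive bounds retain velocity information. All iterates still solve the variational model (1).

## V. EXAMPLE

Let $d=T=q_0=v_0=1$. Take $F(q)=q^2/8$ on $\mathcal Q=[-4,4]$, continued by its tangents, so that $L=1$. Let $\mathcal U=[-1,1]$, $\mathcal X_f=\mathcal Q\times[-5,5]$, $Q=R=1$, $P=I$ and $N\ge4m$. We consider a single trajectory generation problem, with seed $u_k^0=1$.

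For $u\in\mathcal U^N$, the right side of (3) maps $[1,\frac72]^{N+1}$ into itself, because the accelerations lie in $[-1,3]$. It is a contraction with constant $\frac12$. It also preserves the property of being convex and nondecreasing in $u$. Hence $q_k\in[1,\frac72]$ and $v_N\in[0,4]$ are convex and nondecreasing in $u$, and so is $J(u)-\|u\|^2$. All hypotheses of Theorems 3 and 4 hold, with $\delta=\frac12$.

In a minimizer defining $V_K(u^0)$, replace the $N-K$ prescribed ones by zeros. This lowers the cost by at least $1-K/N$. By (14),
$$J(u^n)-J^*\ge1-\frac{\log n}{N\log\rho_m}-C\,\frac{m\log N}N.$$
Together with $\rho_m^m\le16$ and Theorems 3 and 4, this gives Table I.

**TABLE I.** Iterations needed to reach cost error $\varepsilon\in(0,\frac12)$.

| Scheme | Iterations |
|---|---|
| Any tube iteration of memory $m$ with $\hat J\le J(u^i)$ | at least $N^{-C}\rho_m^{(1-\varepsilon)N}$ |
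| In particular, a VcMPC tube iteration | at least $N^{-C}(1+\sqrt2)^{(1-\varepsilon)N}$ |
| RHOCP($m$), when $Cm\log N/N\le\varepsilon$ | at most $\lceil\rho_m^N\rceil$ |
| RHOCP($\infty$) | at most $C\log(1/\varepsilon)$ |

The control problem here is strongly convex in the inputs, uniformly in $N$. The exponential cost is caused entirely by the tube.

## VI. CONCLUSION

For strongly convex forces, certifying a configuration-only tube from a fixed number of past cross-sections makes the iteration count exponential in the number of time steps. The optimal base is $\rho_m$, which equals $1+\sqrt2$ for the two-step construction of [1]. For convex cost and inactive state constraints, a program smaller than VcMPC converges at a mesh-independent rate.

We have not optimized the polynomial factors, and the bounds do not conflict with the experiments at $N=10$ and $N=14$ in [1]. Theorems 1 and 2(a) allow nonconvex cost, active state constraints and reachable targets. An exact law like (15) for those cases remains open.

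## APPENDIX

We prove Lemma 2. The case $e=0$ is trivial, so assume $e>0$.

*Step 1: cubes in the first window.* For $|\xi|\le e/4$, let $p^\xi$ solve (1) with $u_k$ replaced by $u_k+\zeta$, where $\zeta=\xi-\frac e2\mathbf 1$. Then $-\frac34e\mathbf 1\le\zeta\le0$. The $k$th midpoint $\eta^\xi$ satisfies
$$|\eta^\xi-\eta_k|\le\tfrac{h^2}4\big(L|\eta^\xi-\eta_k|+\tfrac34e\big),$$
so $|\eta^\xi-\eta_k|\le h^2e/4$. Since $F-F_k^0$ is $2L$-Lipschitz and $h^2L\le\frac1{64}$, we get $(F-F_k^0)(\eta^\xi)\ge\frac34e\mathbf 1$. Hence
$$F_k^0(\eta^\xi)\le F(\eta^\xi)+\zeta\le F(\eta^\xi).$$
Thus $p^\xi$ is an initial motion, and it lies in the tube by (M1). Write $p$ for the motion with $\xi=0$. Lemma 1(a) gives $|p_{N-1}-q_{N-1}|\le Che$.

Let $1\le t\le\min(m,N-1-k)$. Put $y_t=p^\xi_{k+t}-p_{k+t}$ and $Y_t=\max_{j\le t}|y_j|$. By (3),
$$|y_t-h^2(t-\tfrac12)\xi|\le\tfrac12t^2h^2LY_t\le Y_t/32.$$
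It follows that $Y_t\le2h^2(t-\frac12)|\xi|$. The continuous map $\psi(\xi)=y_t/(h^2(t-\frac12))$ therefore moves points of $\frac e4\mathbb B$ by at most $e/8$. For $|w|\le e/8$, Brouwer's theorem applied to $\xi\mapsto\xi-\psi(\xi)+w$ shows that $w$ is a value of $\psi$. Consequently

$$X_{k+t}\supseteq p_{k+t}+\tfrac1{16}h^2e\,\mathbb B.\tag{17}$$

*Step 2: a scalar inequality.* Put $s=s_m-mh^2L$. By (9) and Assumption 2, $1\le ms\le\frac32$. Since $\chi'\ge m$, also $\chi(s)\le-m^2h^2L$. We claim that

$$|1-st|+2h^2L\tbinom t2\le(1-s)^t\qquad(t=1,\dots,m).\tag{18}$$

If $st\le1$, the truncated binomial expansion gives
$$(1-s)^t\ge1-st+\tbinom t2s^2-\tbinom t3s^3\ge1-st+\tfrac23\tbinom t2s^2,$$
and $\frac23s^2\ge\frac2{3m^2}\ge2h^2L$. If $st>1$, the left side of (18) minus the right side increases with $t$. It is therefore at most $\chi(s)+m^2h^2L\le0$.

*Step 3: propagation.* Put $\sigma=1/(1-s)$ and $r_j=\frac1{16}h^2e\,\sigma^{j-k-m}$. We show by induction that $X_j\supseteq p_j+r_j\mathbb B$ for $k<j\le N-1$. For $j\le k+m$, this follows from (17).

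Let $j>k+m$ and $|y|\le r_j$. Solve (2) backwards, with the exact force and the input $u$, from
$$p'_j=p_j+y,\qquad p'_{j-1}=p_{j-1}+(1-s)y.$$
This produces a motion $p'_{j-m},\dots,p'_j$. On this window $p$ satisfies the same exact recursion, because $j-m>k$.

Put $z_t=p'_{j-t}-p_{j-t}$ and $D=\max_{0\le t\le m}|z_t|$. The second differences of $z$ have norm at most $h^2LD$, so
$$|z_t-(1-st)y|\le\tbinom t2h^2LD.$$
Since $|1-st|\le1$, we get $D\le|y|+D/32$, and thus $D\le2|y|$. By (18),
$$|z_t|\le(1-s)^t|y|\le r_{j-t}\qquad(1\le t\le m).$$
The first $m$ points of $p'$ therefore lie in the tube. By (M2), $p_j+y\in X_j$, which completes the induction.

Finally, $\rho_m/\sigma=1+\rho_mmh^2L$ and $\rho_m\le4$. Hence $(\rho_m/\sigma)^N\le\exp(4mhTL)\le\exp(T\sqrt L)$. Also $\sigma^{m+1}\le64$. It follows that $r_{N-1}\ge ch^2e\rho_m^{N-k}$. □

## REFERENCES

[1] Y. Lishkova and M. Cannon, "Optimization-based trajectory generation and receding horizon control for systems with convex dynamics," in *Proc. 62nd IEEE Conference on Decision and Control*, 2023.

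[2] M. Doff-Sotta and M. Cannon, "Difference of convex functions in robust tube nonlinear MPC," in *Proc. 61st IEEE Conference on Decision and Control*, 2022.

[3] Y. Lishkova and M. Cannon, "A successive convexification approach for robust receding horizon control," *IEEE Transactions on Automatic Control*, pp. 6436–6448, 2025.

[4] F. Badalamenti, J. A. Borja-Conde, F. Fele, T. Alamo, and D. Limon, "Configuration-constrained tube MPC for difference-of-convex nonlinear systems," arXiv:2609.07809, 2026.

[5] J. Buerger and M. Cannon, "Robust adaptive NMPC using ellipsoidal tubes," arXiv:2603.05029, 2026.

[6] F. Messerer, K. Baumgärtner, and M. Diehl, "Survey of sequential convex programming and generalized Gauss-Newton methods," *ESAIM: Proceedings and Surveys*, vol. 71, 2021.

[7] H. Abbaszadehpeivasti, E. de Klerk, and M. Zamani, "On the rate of convergence of the difference-of-convex algorithm (DCA)," *Journal of Optimization Theory and Applications*, vol. 202, pp. 475–496, 2024.

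[8] S. Gratton and Ph. L. Toint, "Iteration complexity of the difference-of-convex algorithm for unconstrained optimization: a simple proof," arXiv:2601.15970, 2026.

[9] F. Jarre, "On Nesterov's smooth Chebyshev–Rosenbrock function," *Optimization Methods and Software*, vol. 28, 2013.

[10] J. E. Marsden and M. West, "Discrete mechanics and variational integrators," *Acta Numerica*, vol. 10, pp. 357–514, 2001.

[11] R. E. Moore, *Interval Analysis*. Prentice-Hall, 1966.

[12] R. J. Lohner, "On the ubiquity of the wrapping effect in the computation of error bounds," in *Perspectives on Enclosure Methods*. Springer, 2001.

[13] M. Sheeran, S. Singh, and G. Stålmarck, "Checking safety properties using induction and a SAT-solver," in *Formal Methods in Computer-Aided Design*, 2000.

[14] Q. I. Rahman and G. Schmeisser, *Analytic Theory of Polynomials*. Oxford University Press, 2002.

[15] W. Walter, *Differential and Integral Inequalities*. Springer, 1970.
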